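\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{fullpage}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}

\begin{document}

\title{Convex Regularization Attains the Fast Rate for\\ Matrix Recovery under Every Sampling Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
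\maketitle

\begin{abstract}
This paper asks whether a convex regularizer for noisy matrix completion can be both robust to the sampling distribution and fast for low-rank targets. For a bounded matrix of rank $r$ and dimension $d$ with $n$ observed entries, the nuclear-norm gives a squared error of about $rd/n$ under conditions on the sampling. The max-norm needs no such conditions, but it guarantees only $\sqrt{rd/n}$. We construct a seminorm from the observed positions which, combined with the max-norm, attains the rate $rd/n$ up to a factor $\log^2(n/d)$ under every sampling distribution. Neither the distribution nor the rank needs to be known. In contrast, every convex regularizer that treats the rows symmetrically and the columns symmetrically has error at least of order $\sqrt{d/n}$ on a rank-one example, however it is tuned. This includes the hybrid of the max-norm and the nuclear-norm. Our construction applies beyond matrices: for every bounded star-shaped parameter set, least squares penalized by a suitable norm is minimax up to one logarithm of the signal-to-noise ratio, and in general this logarithm is unavoidable. The results are statistical, and our convex program has exponential size.
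\end{abstract}

\section{Introduction} \label{sec:int}

In noisy matrix completion, one observes $n$ entries of an unknown matrix $M^0\in\RR^{d_1\times d_2}$ with additive noise and wishes to predict further entries. The positions are drawn from a sampling distribution $\Pi$. In collaborative filtering, $\Pi$ is unknown and far from uniform. It also need not be a product distribution, since users choose what to rate according to their tastes. We therefore place no restriction on $\Pi$, and we measure the squared error at a new position drawn from $\Pi$. In this introduction, $M^0$ has rank $r$, its entries and the noise level are of order one, and $d=d_1+d_2$.

Estimators that work with the rank directly attain the \emph{fast rate} $rd/n$, up to a logarithm, under general sampling distributions; see, for example, \citet{mai2015}. These estimators are not given by convex programs, and most of the literature replaces them by
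\begin{equation}\label{eqn:convex}
\min_{M\in\RR^{d_1\times d_2}}\ \frac1n\sum_{t=1}^n\big(Y_t-M_{i_t,j_t}\big)^2+f(M),
\end{equation}
where $Y_t$ is the observation at position $(i_t,j_t)$ and $f$ is convex. The standard choice of $f$ is a multiple of the nuclear-norm $\|\cdot\|_*$ \citep{candes2009}. With suitable weights, it attains the fast rate when $\Pi$ is uniform, is a product distribution with nondegenerate marginals, or is comparable to the uniform distribution \citep{koltchinskii2011,negahban2012,klopp2014}. Algorithms for the semi-random model likewise need a lower bound on the probability of every entry \citep{cheng2018,kelner2024}.

Without such conditions the nuclear-norm can fail \citep{srebro2010}. The known convex remedies are the max-norm \citep{srebro2005,foygel2011,cai2016}, the smoothed weighted nuclear-norm \citep{foygel2011w} and the local max-norms \citep{foygel2012}. They work for every $\Pi$, but they guarantee only the \emph{slow rate} $\sqrt{rd/n}$. To our knowledge, no better rate under arbitrary sampling has been proved for any estimator of the form \eqref{eqn:convex}.

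\citet{fang2018} raise the question of which convex relaxation of the rank is best, and they seek one that is fast and robust at once. They propose the hybrid $f(M)=\lambda\|M\|_{\max}+\mu\|M\|_*$ and prove two bounds for it. One is the slow rate, and the other gives the fast rate when $\Pi$ is nearly uniform. This leaves open whether their hybrid, or any convex regularizer, is fast under every sampling scheme.

We answer both questions, and we obtain a general result on the cost of convexity.
\begin{itemize}
\item A fast and robust convex regularizer exists. We keep the max-norm and replace the nuclear-norm by a seminorm $\|\cdot\|_\Omega$ that depends only on the observed positions. The resulting estimator has error $O\{(rd/n)\log^2(en/d)\}$ for every $\Pi$ and every $r$, with no incoherence or eigenvalue condition. With the same tuning, it retains the max-norm rate for approximately low-rank targets (Theorem~\ref{thm:main}).
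\item No symmetric convex regularizer has this property. There are a rank-one target and a sampling distribution with uniform marginals on which all such regularizers have error at least of order $\sqrt{d/n}$, even with oracle tuning (Theorem~\ref{thm:lower}). Thus adding the nuclear-norm does not improve the worst-case rate of the max-norm.
\item For any bounded star-shaped set of Gaussian means, some norm penalty is minimax up to a logarithm of the signal-to-noise ratio. There are sets on which every convex penalty loses this logarithm (Theorem~\ref{thm:general}).
\end{itemize}
We do not obtain a polynomial-time algorithm, which was a further goal of \citet{fang2018}. Our results show that the slow rate is not forced by convexity, but they leave open whether it is forced by computation.

The main tool is Theorem~\ref{thm:norm}. It converts any code for a dictionary of signals into a norm whose statistical complexity at each signal is at most about twice the code length. Risk bounds in terms of code length go back to \citet{barron1991}, who minimize over the dictionary itself. Our norm is an atomic norm \citep{chandrasekaran2012} with unequal weights. We choose the weights by prescribing the Gaussian areas of the faces of the dual ball, which is a discrete form of the Gaussian Minkowski problem of \citet{huang2021}. The link between risk and the distance to a subdifferential is known \citep{oymak2016}, and so is the property of the max-norm that carries in-sample bounds to new entries \citep{sst2010,foygel2011}. Optimal convex regularizers under other criteria are studied by \citet{traonmilin2024}.

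\vspace{0.1in}
\noindent{\bf Notation.} We write $\|v\|$ and $\|v\|_1$ for the Euclidean and $\ell_1$ norms of a vector. For a matrix, $\|M\|_F$ is the Frobenius-norm, $\|M\|_\infty$ is the largest absolute entry, and $\|M\|_{2,\infty}$ is the largest Euclidean norm of a row. The Euclidean distance from $v$ to a set $A$ is $\dist(v,A)$, and $\partial$ denotes the subdifferential. The standard Gaussian measure in dimension $m$ is $\gamma_m$, the density of $\gamma_1$ is $\phi$, and $G$ is a standard Gaussian vector. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

\vspace{0.1in}
\noindent{\bf Paper Organization.} Section~\ref{sec:pre} sets up the model and the estimator. Section~\ref{sec:reg} constructs the regularizer, and Section~\ref{sec:thm} proves the fast rate. Section~\ref{sec:low} proves the lower bound for symmetric regularizers, and Section~\ref{sec:con} concludes. General parameter sets are treated in Appendix~\ref{app:ext}.

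\section{Preliminaries and Problem Formulation} \label{sec:pre}

We begin with the facts about the max-norm and the Gaussian measure that we use. We then describe the model and the estimator.

\begin{defi}
The max-norm of $M\in\RR^{d_1\times d_2}$ is $\|M\|_{\max}=\min_{M=UV^T}\|U\|_{2,\infty}\|V\|_{2,\infty}$.
\end{defi}

Let $\cS=\{xy^T:x\in\{\pm1\}^{d_1},\,y\in\{\pm1\}^{d_2}\}$. Let $\cS_k$ be the set of averages of $k$ elements of $\cS$, with repetitions allowed. Then $|\cS_k|\le 2^{kd}$, and every element of $\cS_k$ has max-norm at most one. We use three standard properties.
\begin{itemize}
\item[(M1)] $\|M\|_\infty\le\|M\|_{\max}\le\sqrt{\rank(M)}\,\|M\|_\infty$ \citep[Lemma~1]{foygel2011}.
\item[(M2)] If $\|M\|_{\max}\le R$, then $M\in2R\conv\cS$. This is Grothendieck's inequality \citep{srebro2005}.
\item[(M3)] If $\rank(M)\le r$, then the minimum defining $\|M\|_{\max}$ is attained by factors with $r$ columns.
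\end{itemize}
To see (M3), project the rows of $U$ onto the row space of $V$, and then project the rows of $V$ onto the new row space of $U$. The product is unchanged and no row norm increases. The two factors now have the same row space, whose dimension must be $\rank(M)$.

We also use two Gaussian inequalities.
\begin{itemize}
\item[(G1)] For a closed set $A\subset\RR^m$ with $\gamma_m(A)>0$, we have $\EE\dist^2(G,A)\le2\log\{1/\gamma_m(A)\}$. This is the transportation inequality of \citet{talagrand1996}, applied to $\gamma_m$ conditioned on $A$.
\item[(G2)] If $F$ is $1$-Lipschitz, then $\EE e^{sF(G)}\le e^{s\EE F(G)+s^2/2}$ for all real $s$ \citep[Theorem~5.5]{boucheron2013}.
\end{itemize}

The positions $\Omega=\{(i_t,j_t)\}_{t=1}^n$ are drawn independently from an arbitrary distribution $\Pi=(\pi_{ij})$. We observe
$$
Y_t=M^0_{i_t,j_t}+\sigma\xi_t,\qquad t=1,\ldots,n,
$$
where $\sigma>0$. We assume that the noise vector $\xi=(\xi_1,\ldots,\xi_n)$ satisfies
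\begin{equation}\label{eqn:noise}
\EE\{h(\xi)\mid\Omega\}\le\EE h(G)\quad\text{for every convex }h:\RR^n\to[0,\infty).
\end{equation}
This holds for independent centered Gaussian variables with variances at most one, so $\sigma$ may be any upper bound on the noise level. It also holds if, given $\Omega$, the $\xi_t$ are independent, centered and bounded by $\sqrt{2/\pi}$. Indeed, such a variable is dominated in the convex order by $\sqrt{2/\pi}\,\sign(G_t)=\EE\{G_t\mid\sign(G_t)\}$. Bounded ratings and binary responses with mean $M^0$ are therefore covered.

Let $\cX(M)=(M_{i_t,j_t})_{t=1}^n\in\RR^n$, and let $\Pi_n$ be the empirical distribution of the positions. We write
$$
\|M\|_\Pi^2=\sum_{i,j}\pi_{ij}M_{ij}^2,\qquad\|M\|_n^2=\frac1n\|\cX(M)\|^2,\qquad L=\log(en/d),
$$
and we assume that $n\ge d$. Our estimator is any solution of the convex program
\begin{equation}\label{eqn:est}
\widehat M\in\argmin_{M\in\RR^{d_1\times d_2}}\ \frac1n\sum_{t=1}^n\big(Y_t-M_{i_t,j_t}\big)^2+\lambda\|M\|_{\max}^2+\mu\|M\|_\Omega,
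\qquad\lambda=\frac{dL^2}{n},\quad\mu=\frac{2\sigma}{n}.
\end{equation}
The seminorm $\|\cdot\|_\Omega$ is defined in the next section. It removes the noise at the observed positions, while the max-norm extends the fit to unobserved positions. The second task needs only a weight of about $d/n$ on the max-norm, which is small enough to preserve the fast rate.

\section{Construction of the Regularizer} \label{sec:reg}

In this section, we construct a norm for an arbitrary dictionary of vectors. We then choose a dictionary for matrix completion.

\subsection{A Norm for an Arbitrary Dictionary}

As Lemma~\ref{lem:basic} will show, a penalty $N$ denoises a signal $\theta$ well if the noise is close to $\partial N(\theta)$. The next theorem arranges this at all elements of a dictionary at once, however strongly they are correlated.

\begin{thm}\label{thm:norm}
Let $(\theta_j)$ be a finite family in $\RR^n$, and let the code lengths $\ell_j$ satisfy $\sum_je^{-\ell_j}\le1$. There is a norm $N$ on $\RR^n$ such that, for every $j$ and every $a\in\RR$,
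\begin{equation}\label{eqn:norm}
\EE\dist^2\big(G,\partial N(a\theta_j)\big)\ \le\ 2\ell_j+\log(2\ell_j+4)+5\ \le\ 3\ell_j+7.
\end{equation}
\end{thm}

\begin{proof}
Discard the zero vectors, and append the $n$ coordinate vectors with code length $\log(2n)$. Normalize the resulting vectors to unit vectors $u_1,\ldots,u_J$. They span $\RR^n$, and now $\sum_je^{-\ell_j}\le3/2$. Set
$$
s_j=\sqrt{2\ell_j+4},\qquad w_j=e^{-\ell_j}/s_j.
$$
For $t\in(0,\infty)^J$, define
\begin{equation}\label{eqn:Phi}
K(t)=\big\{z\in\RR^n:|\langle z,u_j\rangle|\le t_j\text{ for all }j\big\},\qquad
\Phi(t)=\log\gamma_n\big(K(t)\big)-\sum_{j=1}^Jw_jt_j.
\end{equation}

\emph{Step 1: the dual ball.} Since $\PP(|G_1|>x)\le e^{-x^2/2}$ for $x\ge0$, a union bound gives $\gamma_n(K(s))\ge1-\frac32e^{-2}$. Hence
$$
\Phi(s)\ge\log\big(1-\tfrac32e^{-2}\big)-\tfrac32>-2.
$$
Suppose that $\Phi(t)\ge-2$. Then $t_j\le2/w_j$ for every $j$. Also $t_j\ge\PP(|G_1|\le t_j)\ge\gamma_n(K(t))\ge e^{-2}$. The continuous function $\Phi$ therefore attains its maximum. From now on, $t$ is a maximizer and $K=K(t)$, so that $\gamma_n(K)\ge e^{-2}$.

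The set $K$ is a symmetric convex body, and so
$$
N(v)=\max_{z\in K}\langle z,v\rangle
$$
is a norm. The subdifferential $\partial N(v)$ is the set of maximizers in this formula. In particular, $\partial N(0)=K$, and (G1) gives $\EE\dist^2(G,K)\le4$. This proves \eqref{eqn:norm} when $a\theta_j=0$.

\emph{Step 2: every face has large Gaussian area.} Fix $j$, and let $K'$ be the closed symmetric set defined by all the constraints of $K$ except the $j$-th. For $\tau\in\RR$, put
$$
A(\tau)=\{z\in u_j^\perp:\tau u_j+z\in K'\},\qquad q(\tau)=\gamma_{n-1}\big(A(\tau)\big).
$$
The function $q$ is even. It is upper semicontinuous by the reverse Fatou lemma, because $K'$ is closed.

Lower $t_j$ by $\delta\in(0,t_j)$ and keep the other coordinates fixed. This removes from $K$ the Gaussian mass $2\int_{t_j-\delta}^{t_j}\phi(\tau)q(\tau)\,d\tau$, and it lowers $\sum_iw_it_i$ by $w_j\delta$. Since $\Phi$ cannot increase,
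$$
2\int_{t_j-\delta}^{t_j}\phi(\tau)q(\tau)\,d\tau\ \ge\ \big(1-e^{-w_j\delta}\big)\gamma_n(K).
$$
Divide by $\delta$ and let $\delta\to0$. By upper semicontinuity,
\begin{equation}\label{eqn:face}
e^{-t_j^2/2}q(t_j)\ \ge\ 2\phi(t_j)q(t_j)\ \ge\ w_j\gamma_n(K)\ \ge\ e^{-2}w_j.
\end{equation}

\emph{Step 3: a large face is close to the noise.} By \eqref{eqn:face}, the set
$$
F_j=t_ju_j+A(t_j)=\{z\in K:\langle z,u_j\rangle=t_j\}
$$
is nonempty. Hence $N(u_j)=t_j$, and $\partial N(au_j)=\sign(a)F_j$ for $a\ne0$. Split $G$ into its component along $u_j$ and its projection $G^\perp$ onto $u_j^\perp$. Applying (G1) in $u_j^\perp$ and then \eqref{eqn:face}, we obtain
\begin{align*}
\EE\dist^2(G,F_j)&=1+t_j^2+\EE\dist^2\big(G^\perp,A(t_j)\big)\\
&\le1-2\log\big\{e^{-t_j^2/2}q(t_j)\big\}\\
&\le5+2\log(1/w_j)=5+2\ell_j+\log(2\ell_j+4).
\end{align*}
The same bound holds for $-F_j$ by symmetry. The second inequality in \eqref{eqn:norm} follows from $\log(2\ell+4)\le\log4+\ell/2$.
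\end{proof}

\begin{rmk}
By linear programming duality, $N(v)=\min\{\sum_jt_j|c_j|:v=\sum_jc_ju_j\}$. If the weights $t_j$ were chosen by a union bound, as the $s_j$ are, then the constraints of nearby atoms could cut away most or all of the face $F_j$. Maximizing $\Phi$ prevents this. When the dictionary consists of the coordinate vectors with equal code lengths, $N$ is a multiple of the $\ell_1$-norm, and \eqref{eqn:norm} recovers the familiar quantity $(2+o(1))\log n$ from soft thresholding.
\end{rmk}

\subsection{The Matrix Dictionary}

Let $\epsilon=\sqrt{d/n}$. For $1\le r\le\min(d_1,d_2)$, fix an $\epsilon$-net of the Euclidean unit ball of $\RR^r$ that lies in the ball and has at most $(3/\epsilon)^r$ points. Let $\cD_r$ be the set of matrices $UV^T$ for which all rows of $U$ and $V$ belong to this net. Then $|\cD_r|\le(3/\epsilon)^{rd}$.

The dictionary lists the elements of every $\cD_r$ and of $\cS_1,\ldots,\cS_n$, with code lengths
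\begin{equation}\label{eqn:code}
\ell(B)=rd\log(3/\epsilon)+2r\quad\text{for }B\in\cD_r,\qquad
\ell(B)=kd\log2+2k\quad\text{for }B\in\cS_k.
\end{equation}
A matrix that belongs to several of these sets is listed once for each. We have $\sum_Be^{-\ell(B)}\le2\sum_{k\ge1}e^{-2k}<1$.

\begin{defi}
Let $N$ be the norm of Theorem~\ref{thm:norm} for the vectors $\cX(B)$ and the code lengths \eqref{eqn:code}. We set $\|M\|_\Omega=N(\cX(M))$.
\end{defi}

This seminorm depends only on $d_1$, $d_2$ and $\Omega$. It does not use the responses, $\Pi$, $\sigma$ or the rank of $M^0$.

\subsection{Computation}

The function $\Phi$ is concave because Gaussian measure is log-concave. The weights $t_j$ are thus defined by a convex program. Given the weights, \eqref{eqn:est} is a semidefinite program with one additional coefficient for each atom. The number of atoms is exponential, so neither program is efficient.

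\section{Theoretical Properties} \label{sec:thm}

We now show that the estimator \eqref{eqn:est} is fast and robust. The first part of the theorem concerns exactly low-rank targets and the second concerns approximately low-rank targets. Both parts use the same tuning.

\begin{thm}\label{thm:main}
Let $n\ge d$, let $\Pi$ and $M^0$ be arbitrary, and assume \eqref{eqn:noise}. Write $R=\|M^0\|_{\max}$. Each of the following bounds holds with probability at least $1-2e^{-d}$.
\begin{itemize}
\item[(i)] If $\rank(M^0)\le r$, where $1\le r\le\min(d_1,d_2)$, then
\begin{equation}\label{eqn:fast}
\|\widehat M-M^0\|_\Pi^2\ \lesssim\ \big(\sigma^2rL+R^2L^2\big)\frac dn.
\end{equation}
In particular, if $\|M^0\|_\infty\le\alpha$, then
$$
\|\widehat M-M^0\|_\Pi^2\ \lesssim\ (\alpha\vee\sigma)^2\,\frac{rd}{n}\log^2\frac{en}{d}.
$$
\item[(ii)] For $M^0$ of any rank,
\begin{equation}\label{eqn:slow}
\|\widehat M-M^0\|_\Pi^2\ \lesssim\ \sigma R\sqrt{\frac dn}+\big(\sigma^2+R^2L^2\big)\frac dn.
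\end{equation}
\end{itemize}
\end{thm}

The proof uses two lemmas. The first is a deterministic form of the subdifferential bound for proximal denoising \citep{oymak2016}, with an approximation error and a second penalty.

\begin{lem}\label{lem:basic}
Let $\cX$ be a linear map into $\RR^n$, let $N$ be a norm on $\RR^n$, and let $g$ be a finite convex function on the domain of $\cX$. Let $y=\cX(M^0)+\sigma\xi$, and suppose that $\widehat M$ minimizes
$$
F(M)=\|y-\cX(M)\|^2+g(M)+2\sigma N\big(\cX(M)\big).
$$
Then, for every $M$,
$$
\|\cX(\widehat M-M^0)\|^2+g(\widehat M)\ \le\ \|\cX(M-M^0)\|^2+g(M)+\sigma^2\dist^2\big(\xi,\partial N(\cX(M))\big).
$$
\end{lem}

\begin{proof}
Let $v=\cX(\widehat M-M)$. For $0<s<1$,
$$
F(\widehat M)\le F\big((1-s)\widehat M+sM\big)\le(1-s)F(\widehat M)+sF(M)-s(1-s)\|v\|^2.
$$
Rearranging, dividing by $s$ and letting $s\to0$ gives $F(\widehat M)\le F(M)-\|v\|^2$. For any $z\in\partial N(\cX(M))$, we have $N(\cX(\widehat M))\ge N(\cX(M))+\langle z,v\rangle$. Expanding the squares in $F$ therefore yields
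$$
\|\cX(\widehat M-M^0)\|^2+g(\widehat M)\le\|\cX(M-M^0)\|^2+g(M)+2\sigma\langle\xi-z,v\rangle-\|v\|^2.
$$
The last two terms sum to at most $\sigma^2\|\xi-z\|^2$. Minimizing over $z$ completes the proof.
\end{proof}

The second lemma passes from the observed positions to a new one. It is a version of the optimistic bounds of \citet{sst2010} and \citet{foygel2011}. We give a direct proof by the sampling argument of \citet{schapire1998}.

\begin{lem}\label{lem:transfer}
With probability at least $1-e^{-d}$, every $D\in\RR^{d_1\times d_2}$ satisfies
$$
\|D\|_\Pi^2\ \le\ 96\|D\|_n^2+7500\,\frac{dL^2}{n}\|D\|_{\max}^2.
$$
\end{lem}

\begin{proof}
Let $T$ be the set of powers of two in $[\sqrt{d/n},1]$, so that $|T|\le L$. For $\tau\in T$, let $k_\tau=\lceil2L/\tau^2\rceil\le3L/\tau^2$. These integers are distinct and at least two.

For a fixed set $A$ of positions and $x>0$, the Chernoff bound $\PP\{\Pi_n(A)<\Pi(A)/2\}\le e^{-n\Pi(A)/8}$ shows that $\Pi(A)\le2\Pi_n(A)+8x/n$ with probability at least $1-e^{-x}$. Take $x=2k_\tau d$ and apply a union bound. Outside an event of probability $\sum_{k\ge2}2^{kd}e^{-2kd}\le e^{-d}$,
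\begin{equation}\label{eqn:union}
\Pi(|B|>2\tau)\le2\Pi_n(|B|>2\tau)+16k_\tau d/n\qquad\text{for all }\tau\in T\text{ and }B\in\cS_{k_\tau}.
\end{equation}
Here $\{|B|>2\tau\}$ denotes the set of positions with $|B_{ij}|>2\tau$. Assume from now on that \eqref{eqn:union} holds.

By homogeneity, we may take $\|D\|_{\max}=1/2$. By (M2), $D$ is the mean of a distribution on $\cS$. Let $B$ be the average of $k_\tau$ independent draws from this distribution. Hoeffding's inequality gives $\PP_B(|B_{ij}-D_{ij}|>\tau)\le2e^{-L}\le d/n$ at every position. Averaging \eqref{eqn:union} over $B$, we get
\begin{align}
\Pi(|D|>3\tau)&\le\EE_B\Pi(|B|>2\tau)+d/n\nonumber\\
&\le2\EE_B\Pi_n(|B|>2\tau)+(16k_\tau+1)d/n\nonumber\\
&\le2\Pi_n(|D|>\tau)+\frac{51Ld}{\tau^2n}.\label{eqn:level}
\end{align}
The smallest element of $T$ is less than $2\sqrt{d/n}$. Hence every number $z\in[-1,1]$ satisfies
$$
z^2\le\frac{36d}{n}+36\sum_{\tau\in T}\tau^2\one\{|z|>3\tau\},\qquad
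\sum_{\tau\in T}\tau^2\one\{|z|>\tau\}\le\frac43z^2.
$$
Apply these inequalities to the entries of $D$ and use \eqref{eqn:level}. This gives $\|D\|_\Pi^2\le96\|D\|_n^2+1872\,dL^2/n$, which proves the claim because $\|D\|_{\max}^2=1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $\Omega$. Let $M=aB$ be a multiple of a dictionary element, chosen as a function of $\Omega$ and $M^0$ only. The function $v\mapsto\dist(v,\partial N(\cX(M)))$ is convex and $1$-Lipschitz. By \eqref{eqn:noise}, (G2) and Theorem~\ref{thm:norm}, for every $s>0$,
$$
\EE\big[\exp\big\{s\dist\big(\xi,\partial N(\cX(M))\big)\big\}\,\big|\,\Omega\big]\le\exp\big\{s\sqrt{3\ell(B)+7}+s^2/2\big\}.
$$
Thus the distance is at most $\sqrt{3\ell(B)+7}+\sqrt{2d}$ with probability at least $1-e^{-d}$. On this event, Lemma~\ref{lem:basic} with $g=n\lambda\|\cdot\|_{\max}^2$ gives
$$
\|\widehat M-M^0\|_n^2+\lambda\|\widehat M\|_{\max}^2\le\|M-M^0\|_n^2+\lambda\|M\|_{\max}^2+\frac{\sigma^2}{n}\{6\ell(B)+14+4d\}.
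$$
Now apply Lemma~\ref{lem:transfer} to $D=\widehat M-M^0$, using $\|D\|_{\max}^2\le2\|\widehat M\|_{\max}^2+2R^2$. With probability at least $1-2e^{-d}$,
\begin{equation}\label{eqn:oracle}
\|\widehat M-M^0\|_\Pi^2\ \lesssim\ \|M-M^0\|_n^2+\lambda\big(\|M\|_{\max}^2+R^2\big)+\frac{\sigma^2}{n}\{\ell(B)+d\}.
\end{equation}
It remains to choose $M$.

(i) By (M3), $M^0=RU_0V_0^T$, where all rows of $U_0$ and $V_0$ lie in the unit ball of $\RR^r$. Replace each row by a nearest point of the net to obtain $B\in\cD_r$, and take $M=RB$. Then
$$
\|M\|_{\max}\le R,\qquad\|M-M^0\|_n^2\le(2\epsilon R)^2=4R^2d/n,\qquad\ell(B)\lesssim rdL.
$$
Substituting into \eqref{eqn:oracle} proves \eqref{eqn:fast}. The second statement follows from (M1).

(ii) By (M2), $M^0$ is $2R$ times the mean of a distribution on $\cS$. If $B$ is the average of $k$ independent draws from it, then $\EE_B\|2RB-M^0\|_n^2\le4R^2/k$. Hence, for some $B\in\cS_k$, the matrix $M=2RB$ satisfies
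$$
\|M\|_{\max}\le2R,\qquad\|M-M^0\|_n^2\le4R^2/k,\qquad\ell(B)\lesssim kd.
$$
Taking $k=\min\{n,\,1+\lfloor(R/\sigma)\sqrt{n/d}\rfloor\}$ in \eqref{eqn:oracle} proves \eqref{eqn:slow}.
\end{proof}

\begin{rmk}
Suppose that $\alpha$ and $\sigma$ are of the same order. Then \eqref{eqn:fast} is within a factor of order $L^2$ of the minimax lower bound for uniform sampling \citep{koltchinskii2011}. The leading term of \eqref{eqn:slow} is the minimax rate over max-norm balls found by \citet{cai2016}.
\end{rmk}

\begin{rmk}
\citet{fang2018} assume that $\pi_{ij}\ge(\nu d_1d_2)^{-1}$, and they bound $(d_1d_2)^{-1}\|\widehat M-M^0\|_F^2$. Under their assumption, this error is at most $\nu\|\widehat M-M^0\|_\Pi^2$. Theorem~\ref{thm:main} then gives the rate $\nu(\alpha\vee\sigma)^2rdL^2/n$. Their fast bound has the factor $\nu^2$ and also grows with the largest row or column probability.
\end{rmk}

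\section{Comparison with Symmetric Regularizers} \label{sec:low}

The seminorm $\|\cdot\|_\Omega$ uses the full pattern of observed positions. In this section, we show that the usual regularizers, which do not, are confined to the slow rate.

\begin{defi}
A proper convex function $f:\RR^{d_1\times d_2}\to\RR\cup\{+\infty\}$ is \emph{symmetric} if $f(PMP')=f(M)$ for all signed permutation matrices $P$ and $P'$.
\end{defi}

The nuclear-norm, the max-norm and the entrywise $\ell_\infty$-norm are symmetric. So are the indicator functions of their balls, and all nonnegative combinations of these. In particular, the definition covers both the penalized and the constrained estimators of \citet{fang2018}.

\begin{thm}\label{thm:lower}
Let $d_1=d_2=p\ge16$ be even, let $4p\le n\le p^2$, and let $\sigma=1$ with independent $N(0,1)$ noise. There are a distribution $\Pi$ with uniform marginals and full support, and a rank-one matrix $M^0$ with entries in $\{0,1\}$, such that the following holds with probability at least $1-C/p$, where $C$ is an absolute constant. For all symmetric $f$ simultaneously, every solution $\widetilde M$ of \eqref{eqn:convex} satisfies
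$$
\|\widetilde M-M^0\|_\Pi^2\ \ge\ 10^{-6}\sqrt{p/n}.
$$
\end{thm}

The target lies on a block that is sampled rarely, and most samples fall on a sparse set where the target vanishes. A symmetric regularizer that allows the block to be fitted must also allow the noise on the sparse set to be fitted, and the latter reduces the loss by more.

\begin{proof}
Let $H=\{1,\ldots,p/2\}$, and let $M^0$ be the indicator matrix of $H\times H$. Put
$$
b=\big\lceil\sqrt{n/p}\,\big\rceil,\qquad\eta=\frac1{400}\sqrt{p/n}.
$$
Then $b\le2\sqrt{n/p}\le\min(n/p,\,p/2)$. Using two circulant patterns, choose $E\subset(H\times H^c)\cup(H^c\times H)$ with exactly $b$ positions in every row and every column. Thus $|E|=pb\le n$, and $M^0$ vanishes on $E$.

Under $\Pi$, a sample is of the \emph{first type} with probability $\eta$ and is then uniform over all positions. Otherwise it is of the \emph{second type} and is uniform over $E$. Both marginals of $\Pi$ are uniform. For $e\in E$, let $Z_e$ be the sum of the $\xi_t$ over the samples of the second type at position $e$.

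\emph{Step 1: the noise.} We claim that, with probability at least $1-C/p$,
\begin{equation}\label{eqn:event}
\|Z\|_1\ge\frac15\sqrt{n|E|},\qquad\|Z\|^2\le4n,\qquad\sum_{t\text{ of first type}}(1+|\xi_t|)^2\le4\eta n.
\end{equation}
Let $m=(1-\eta)n/|E|\ge1/2$. We have $\EE Z_e^2=m$ and $\EE Z_e^4\le3(m+m^2)\le9m^2$. H\"older's inequality gives $\EE|Z_e|\ge\sqrt m/3$, and so $\EE\|Z\|_1\ge\sqrt{n|E|/18}$. Resampling the $t$-th observation changes $\|Z\|_1$ by at most $|\xi_t|+|\xi_t'|$, where $\xi_t'$ is the new noise. The Efron--Stein inequality therefore bounds the variance of $\|Z\|_1$ by $2n$.

Next, $\|Z\|^2$ has mean at most $n$. Expanding it as a quadratic form in $\xi$ shows that its variance is at most $3n+2n^2/|E|$. The last sum in \eqref{eqn:event} has mean at most $3.6\eta n$ and variance $O(\eta n)$. Since $|E|\ge p$ and $\eta n\ge p/200$, Chebyshev's inequality proves the claim. Assume \eqref{eqn:event} from now on.

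\emph{Step 2: a competitor that fits the noise.} Write
$$
\cL(M)=\sum_{t=1}^n\big(Y_t-M_{i_t,j_t}\big)^2,\qquad\cL_0=\sum_{t\text{ of second type}}\xi_t^2.
$$
Let $a=1/(16\sqrt b)$. Define $Q_e=a\sign(Z_e)$ for $e\in E$, and let $Q$ vanish elsewhere. The factorization $Q=QI$ shows that $\|Q\|_{\max}\le1/16$, so $Q\in\frac18\conv\cS$ by (M2). Moreover, $\|Q-M^0\|_\infty\le1$. By \eqref{eqn:event},
\begin{align}
\cL(Q)&\le\cL_0-2a\|Z\|_1+a^2n+4\eta n\nonumber\\
&\le\cL_0-\Big(\frac1{40}-\frac1{256}-\frac1{100}\Big)\sqrt{np}\ <\ \cL_0-0.01\sqrt{np}.\label{eqn:Q}
\end{align}

\emph{Step 3: every accurate matrix loses to the competitor.} Suppose that $\|M-M^0\|_\Pi^2<10^{-6}\sqrt{p/n}$. The part of $\Pi$ supported on $E$ gives
$$
\sum_{e\in E}M_e^2\le2pb\,\|M-M^0\|_\Pi^2\le4\cdot10^{-6}p.
$$
Dropping nonnegative terms from the loss and using the Cauchy--Schwarz inequality and \eqref{eqn:Q}, we find
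$$
\cL(M)\ge\cL_0-2\sum_{e\in E}Z_eM_e\ge\cL_0-0.008\sqrt{np}>\cL(Q).
$$

The uniform part of $\Pi$ gives $p^{-2}\|M-M^0\|_F^2\le\eta^{-1}\|M-M^0\|_\Pi^2\le4\cdot10^{-4}$. Hence the average entry $\beta$ of $M$ is at least $1/4-0.02>1/8$. Averaging $M$ over all row and column permutations produces the constant matrix with entries $\beta$. Changing the signs of its rows and columns produces every element of $\beta\cS$. Therefore any symmetric $f$ is at most $f(M)$ on $\beta\conv\cS$. This set contains $\frac18\conv\cS$, so $f(Q)\le f(M)$.

Thus $Q$ has a strictly smaller loss than $M$ and no larger penalty, and $M$ does not solve \eqref{eqn:convex}.
\end{proof}

\begin{rmk}
The event \eqref{eqn:event} does not depend on $f$. The regularizer and its tuning parameters may therefore be selected using the data, $\Pi$ and $M^0$. Weighting the rows and columns by their probabilities has no effect here, since the marginals are uniform. On the same example, Theorem~\ref{thm:main} gives an error of $O\{(p/n)\log^2(n/p)\}$ for the estimator \eqref{eqn:est}.
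\end{rmk}

\section{Conclusions} \label{sec:con}

We have determined what convex regularization can achieve in matrix completion under arbitrary sampling. For bounded rank, the best worst-case rate of a symmetric convex regularizer is $\sqrt{d/n}$, and the max-norm already attains it. A convex regularizer built from the observed positions attains $rd/n$ up to logarithmic factors, for all ranks and all sampling distributions at once.

The main remaining question is computational. Finding low-rank completions on worst-case patterns is hard \citep{hardt2014,chawin2025}, although these results do not apply to estimators whose output may have high rank. It would be useful to know which patterns admit a norm that satisfies \eqref{eqn:norm} up to logarithmic factors and can also be evaluated in polynomial time.

\begin{thebibliography}{99}\small

\bibitem[Barron and Cover(1991)]{barron1991}
Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} \textbf{37} 1034--1054.

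\bibitem[Boucheron et~al.(2013)]{boucheron2013}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Cai and Zhou(2016)]{cai2016}
Cai, T. T. and Zhou, W.-X. (2016). Matrix completion via max-norm constrained optimization. \emph{Electron. J. Stat.} \textbf{10} 1493--1525.

\bibitem[Cand\`es and Recht(2009)]{candes2009}
Cand\`es, E. J. and Recht, B. (2009). Exact matrix completion via convex optimization. \emph{Found. Comput. Math.} \textbf{9} 717--772.

\bibitem[Chandrasekaran et~al.(2012)]{chandrasekaran2012}
Chandrasekaran, V., Recht, B., Parrilo, P. A. and Willsky, A. S. (2012). The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} \textbf{12} 805--849.

\bibitem[Chawin and Haviv(2025)]{chawin2025}
Chawin, D. and Haviv, I. (2025). New hardness results for low-rank matrix completion. arXiv:2506.18440.

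\bibitem[Cheng and Ge(2018)]{cheng2018}
Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. In \emph{Conference on Learning Theory}.

\bibitem[Fang et~al.(2018)]{fang2018}
Fang, E. X., Liu, H., Toh, K.-C. and Zhou, W.-X. (2018). Max-norm optimization for robust matrix recovery. \emph{Math. Program.} \textbf{167} 5--35. arXiv:1609.07664.

\bibitem[Foygel et~al.(2011)]{foygel2011w}
Foygel, R., Salakhutdinov, R., Shamir, O. and Srebro, N. (2011). Learning with the weighted trace-norm under arbitrary sampling distributions. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Foygel and Srebro(2011)]{foygel2011}
Foygel, R. and Srebro, N. (2011). Concentration-based guarantees for low-rank matrix reconstruction. In \emph{Conference on Learning Theory}. arXiv:1102.3923.

\bibitem[Foygel et~al.(2012)]{foygel2012}
Foygel, R., Srebro, N. and Salakhutdinov, R. (2012). Matrix reconstruction with the local max norm. In \emph{Advances in Neural Information Processing Systems}.

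\bibitem[Hardt et~al.(2014)]{hardt2014}
Hardt, M., Meka, R., Raghavendra, P. and Weitz, B. (2014). Computational limits for matrix completion. In \emph{Conference on Learning Theory}.

\bibitem[Huang et~al.(2021)]{huang2021}
Huang, Y., Xi, D. and Zhao, Y. (2021). The Minkowski problem in Gaussian probability space. \emph{Adv. Math.} \textbf{385} 107769.

\bibitem[Kelner et~al.(2024)]{kelner2024}
Kelner, J., Li, J., Liu, A., Sidford, A. and Tian, K. (2024). Semi-random matrix completion via flow-based adaptive reweighting. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Klopp(2014)]{klopp2014}
Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli} \textbf{20} 282--303.

\bibitem[Koltchinskii et~al.(2011)]{koltchinskii2011}
Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} \textbf{39} 2302--2329.

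\bibitem[Mai and Alquier(2015)]{mai2015}
Mai, T. T. and Alquier, P. (2015). A Bayesian approach for noisy matrix completion: Optimal rate under general sampling distribution. \emph{Electron. J. Stat.} \textbf{9} 823--841.

\bibitem[Negahban and Wainwright(2012)]{negahban2012}
Negahban, S. and Wainwright, M. J. (2012). Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. \emph{J. Mach. Learn. Res.} \textbf{13} 1665--1697.

\bibitem[Oymak and Hassibi(2016)]{oymak2016}
Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.} \textbf{16} 965--1029.

\bibitem[Prasadan and Neykov(2024)]{prasadan2024}
Prasadan, A. and Neykov, M. (2024). Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv preprint.

\bibitem[Schapire et~al.(1998)]{schapire1998}
Schapire, R. E., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Ann. Statist.} \textbf{26} 1651--1686.

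\bibitem[Srebro and Salakhutdinov(2010)]{srebro2010}
Srebro, N. and Salakhutdinov, R. (2010). Collaborative filtering in a non-uniform world: Learning with the weighted trace norm. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Srebro and Shraibman(2005)]{srebro2005}
Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. In \emph{Conference on Learning Theory}.

\bibitem[Srebro et~al.(2010)]{sst2010}
Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Talagrand(1996)]{talagrand1996}
Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} \textbf{6} 587--600.

\bibitem[Traonmilin et~al.(2024)]{traonmilin2024}
Traonmilin, Y., Gribonval, R. and Vaiter, S. (2024). A theory of optimal convex regularization for low-dimensional recovery. \emph{Inf. Inference} \textbf{13}.

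\bibitem[Yang and Barron(1999)]{yang1999}
Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} \textbf{27} 1564--1599.

\bibitem[Zhang et~al.(2017)]{zhang2017}
Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} \textbf{11} 752--799.

\end{thebibliography}

\appendix
\section{Extensions} \label{app:ext}

Theorem~\ref{thm:norm} uses no matrix structure, and here we apply it to general parameter sets. Suppose that we observe $y=\theta+\sigma G$ with $\theta\in\Theta\subset\RR^n$. The set $\Theta$ is \emph{star-shaped} if $a\Theta\subset\Theta$ for $0\le a\le1$. Let
$$
\Delta=\sup_{\theta\in\Theta}\|\theta\|,\qquad
\cR=\inf_{\widehat\theta}\sup_{\theta\in\Theta}\EE\|\widehat\theta-\theta\|^2,
$$
where the infimum is over all estimators. For a closed proper convex function $f$, write $\widehat\theta_f=\argmin_v\{\|y-v\|^2+f(v)\}$.

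\begin{thm}\label{thm:general}
\leavevmode
\begin{itemize}
\item[(i)] If $\Theta$ is star-shaped and $\sigma\le\Delta<\infty$, then there is a norm $f$ with
$$
\sup_{\theta\in\Theta}\EE\|\widehat\theta_f-\theta\|^2\ \lesssim\ \cR\log(e\Delta/\sigma).
$$
\item[(ii)] For every $n$, there is a star-shaped set $\Theta\subset\RR^n$ with $2^n\le\Delta/\sigma\le2^{n+1}$ such that every closed proper convex $f$ satisfies
$$
\sup_{\theta\in\Theta}\EE\|\widehat\theta_f-\theta\|^2\ \gtrsim\ \cR\log(e\Delta/\sigma).
$$
\end{itemize}
\end{thm}

\begin{proof}
By scaling, we may take $\sigma=1$.

(i) We use the standard comparison of local and global entropy \citep{yang1999,prasadan2024}. The set $\Theta$ contains the origin and a point of norm $1/2$. Testing between these two points shows that $\cR\gtrsim1$. Put $\delta=3\sqrt{\cR}$.

Consider $P\ge2$ points of $\Theta$ that lie in a ball of radius $2\delta$ and are more than $\delta$ apart. Under the uniform prior on these points, the mutual information between $\theta$ and $y$ is at most $2\delta^2$. Fano's and Markov's inequalities give
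$$
1-\frac{2\delta^2+\log2}{\log P}\le\frac{4\cR}{\delta^2}=\frac49.
$$
Hence $\log P\le h$, where $h=4\delta^2+2$. Since $\Theta$ is star-shaped, shrinking toward the origin gives the same bound $h$ when $\delta$ is replaced by any $\delta'\ge\delta$ in the radius and the separation. Thus the part of $\Theta$ in any ball of radius $2\delta'$ is covered by at most $e^h$ balls of radius $\delta'$.

Iterating this covering produces a $\delta$-net of $\Theta$ with $e^\ell$ points, where
$$
\ell\le h\max\big\{0,\lceil\log_2(\Delta/\delta)\rceil\big\}\lesssim\cR\log(e\Delta).
$$
Let $N$ be the norm of Theorem~\ref{thm:norm} for this net, with all code lengths equal to $\ell$, and take $f=2N$. Lemma~\ref{lem:basic}, with $\cX$ the identity and $g=0$, bounds the risk by $\delta^2+3\ell+7\lesssim\cR\log(e\Delta)$.

(ii) Let
$$
\Theta=\big\{a\,(2s_1,4s_2,\ldots,2^ns_n):0\le a\le1,\ s\in\{\pm1\}^n\big\}.
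$$
The estimator $\widetilde\theta_i=\sign(y_i)2^{i-n}|y_n|$ satisfies
$$
|\widetilde\theta_i-\theta_i|\le2^{i-n}|G_n|+2|\theta_i|\one\{|G_i|\ge|\theta_i|\}.
$$
The numbers $|\theta_i|$ form a geometric sequence with ratio two, so $\sum_i\theta_i^2e^{-\theta_i^2/2}\lesssim1$. It follows that $\cR\lesssim1$.

Now let $a=1$ and draw $s$ uniformly. Fix $i$, and change the signs of both $s_i$ and $G_i$. This preserves the joint law of $(s,G)$. It moves $\theta_i$ by $2^{i+1}$, and it moves $y$ by $2|2^i+s_iG_i|$. On the event $-2\le s_iG_i\le-1$, the latter distance is at most $2^{i+1}-2$.

The proximal map $y\mapsto\widehat\theta_f$ is $1$-Lipschitz. On this event, the errors $e_i$ and $e_i'$ in the $i$-th coordinate, before and after the change, therefore satisfy $|e_i|+|e_i'|\ge2$. Hence $e_i^2+(e_i')^2\ge2$ there. Since $e_i$ and $e_i'$ have the same law,
$$
\EE e_i^2\ge\PP(1\le G_1\le2)>1/8.
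$$
Summing over $i$ shows that the worst-case risk of $\widehat\theta_f$ is at least $n/8\gtrsim\cR\log(e\Delta)$.
\end{proof}

\begin{rmk}
Fix any pattern $\Omega$, and take $\Theta=\{\cX(M):\rank(M)\le r,\ \|M\|_\infty\le\alpha\}$, for which $\Delta=\alpha\sqrt n$. If $\alpha\sqrt n\ge\sigma$, part (i) gives a norm whose in-sample risk is within a logarithm of the minimax risk for that particular pattern. The same reasoning applies to bounded sets of low-rank tensors and to sparse regression with an arbitrary design. In sparse regression, \citet{zhang2017} prove a slow-rate lower bound for coordinate-separable penalties. Part (i) shows that this phenomenon does not extend to all convex penalties.
\end{rmk}

\end{document}
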